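\documentclass{elsarticle}

\usepackage{hyperref,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{tw}{Theorem}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A short proof of posterior stability for the cohort approximation of an age-structured model of infectious disease}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Age-structured models of infection are often fitted to prevalence data after the population has been replaced by birth cohorts.
Gwiazda, Miasojedow and Rosi\'nska showed that cohorts of width $\epsilon$ change the posterior distribution by $O(\epsilon)$ in total variation.
They gave the argument for a constant boundary condition and, for vertical transmission, referred to the convergence theory of particle methods in spaces of measures.
Here we give one short proof for both cases, which needs none of that theory.
Along the characteristics the cohort solution is a Riemann sum in the time of birth, and a single estimate for this sum controls both the observations and the newborn cohorts.
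Finally, we note that the proof covers the discontinuous force of infection used for varicella.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When an infection leaves a lasting marker, serological surveys carry information on the force of infection $\lambda(t,a)\geq0$ at time $t$ and age $a$. The link is the equation for the susceptible fraction $q(t,a)$,
\begin{equation}\label{pde}
\partial_t q(t,a)+\partial_a q(t,a)=-\lambda(t,a)\,q(t,a)\,.
\end{equation}
If every newborn is susceptible, it is posed on $\mathbb R\times\mathbb R^+$ with
\begin{equation}\label{bc0}
q(t,0)=1\quad\text{for } t\in\mathbb R\,.
\end{equation}
The model of vertical transmission in \cite{GMR} has a nonlocal boundary condition and an initial age profile instead:
\begin{equation}\label{bc1}
q(t,0)=\int_0^\infty\beta(a)\,[1-q(t,a)]\,da\quad\text{for } t>0\,,\qquad q(0,\cdot)=q_0\,.
\end{equation}
In computations $q$ is replaced by birth cohorts, as in the Escalator Boxcar Train (EBT) of de Roos \cite{Roos}. The main theorem of Gwiazda, Miasojedow and Rosi\'nska \cite[Theorem 1]{GMR} states that, for either boundary condition, the resulting error in the posterior distribution is of first order in the cohort width.

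Their proof is written out for \eqref{bc0}. For \eqref{bc1} it appeals to the convergence of particle methods in the bounded Lipschitz distance \cite{CCGU,GJMU}; see also \cite{BCS,CGU}. The rate in \cite[Theorem 4.3]{GJMU} rests on the construction of a Lipschitz semiflow on nonnegative measures, an inequality comparing curves in a metric space with orbits of the semiflow, time regularity of the numerical solution, and a local error analysis. It is formulated for bounded rates and a nonnegative birth kernel, so it must also be adapted to \eqref{bc1}, where $q$ enters with a minus sign.

In this paper we replace all of these steps by one elementary estimate, inequality \eqref{key} below. Since everybody ages at the same speed, the scheme makes only two errors: it rounds the times of birth, and it may start a cohort with the wrong mass. The estimate bounds the effect of these errors on any Lipschitz test function. Testing with $\beta$ controls the starting masses, and testing with the sampling densities then controls the likelihood.

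The tools are classical. Integration along characteristics and the renewal equation go back to Lotka and McKendrick, see \cite{Iannelli,Keyfitz}. Combining a quadrature error with a discrete Gronwall argument is standard for Volterra equations \cite{Linz}. For \eqref{bc0}, the proof in \cite{GMR} is also a comparison over the birth intervals. Our contribution is to arrange that comparison so that it settles \eqref{bc1} as well, in a few more lines.

Section \ref{sec:model} describes the data and the posterior. Section \ref{sec:cohort} contains the scheme, the theorem and its proof, and Section \ref{sec:var} treats the varicella model. The appendices recall the definitions and discuss the assumptions.

\section{Bayesian inference for the model \eqref{pde}}\label{sec:model}

\subsection{Data model}

The force of infection $\lambda_\theta$ depends measurably on a parameter $\theta\in H\subset\mathbb R^d$ with prior probability density $f$, and $q_\theta$ is the corresponding solution. There are $J$ subsamples. In the $j$th one, $N_j$ persons are tested at times and ages drawn from a probability density $\Psi_j$ on $\mathbb R^+\times\mathbb R^+$. The number $Y_j$ found susceptible is binomial with success probability
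\[
p_{\theta,j}=\int_0^\infty\!\!\int_0^\infty\Psi_j(t,a)\,q_\theta(t,a)\,da\,dt\,.
\]
The likelihood and the posterior are
\begin{equation}\label{post}
L(\theta)=\prod_{j=1}^J p_{\theta,j}^{Y_j}(1-p_{\theta,j})^{N_j-Y_j}\,,\qquad
\pi(\theta|Y)=\frac{L(\theta)f(\theta)}{Z}\,,
\end{equation}
where $Z=\int_H Lf\,d\theta$.

\subsection{Standing assumptions}\label{sec:standing}

The data model presupposes that $q_\theta$ is a probability, $0\le q_\theta\le1$, and that the posterior exists, $Z>0$. In \ref{app:ass} we check that under the hypotheses of Theorem \ref{tw1} both facts are automatic for \eqref{bc0}, and we give sufficient conditions for \eqref{bc1}.

No conditions on $\beta$ and $q_0$ are listed in \cite{GMR}. As in the results invoked there, we take $\beta$ bounded and Lipschitz, and $q_0\colon\mathbb R^+\to[0,1]$ integrable. For \eqref{bc1} to make sense $\beta$ must then be integrable, and we put $c=\int_0^\infty\beta(a)\,da$. If $\beta$ has compact support, integrability of $q_0$ can be dropped from the theorem, because persons who are too old to give birth or to be sampled may be removed at the start.

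\section{Discretization of the PDE constraint}\label{sec:cohort}

The passage from an error in the likelihood to an error in the posterior is well understood, see Stuart \cite{Stuart} and, for total variation, Sprungk \cite[Theorem 8]{Sprungk}. After \cite{GMR} it was combined with particle approximations of other population models in \cite{SSMG,LDGMM}, again through convergence theorems in spaces of measures. Step 3 of our proof is this standard passage, included for completeness. The simplification lies in Steps 1 and 2.

\subsection{Cohort approach}

For $0<\epsilon\le1$ and $i\in\mathbb Z$ let $x_i=i\epsilon$ and $I_i=[x_i-\frac\epsilon2,x_i+\frac\epsilon2)$. The persons born during $I_i$ form a cohort of age $t-x_i$, whose susceptible mass satisfies
\[
\frac{d}{dt}m_i(t)=-\lambda_\theta(t,t-x_i)\,m_i(t)\,.
\]
We denote its starting mass by $w_i$. Under \eqref{bc0}, $m_i(x_i)=w_i=\epsilon$ for all $i$. Under \eqref{bc1}, the cohorts with $i\le0$ start at time $0$ from
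\[
m_i(0)=w_i=\int_{I_i\cap(-\infty,0]}q_0(-b)\,db\,,
\]
and the later ones start from
\begin{equation}\label{rule}
m_n(x_n)=w_n=\epsilon\Big[c-\sum_{k\ge1}\beta(k\epsilon)\,m_{n-k}(x_n)\Big]\,,\qquad n\ge1\,.
\end{equation}
We define $\hat L$, $\hat Z$ and $\hat\pi^\epsilon(\theta|Y)$ as in \eqref{post}, with $p_{\theta,j}$ replaced by
\[
\hat p^{\,\epsilon}_{\theta,j}=\int_0^\infty\sum_{x_i<t}\Psi_j(t,t-x_i)\,m_i(t)\,dt\,.
\]

\noindent{\it Remark:}
The rule printed in \cite[(14)]{GMR} is $w_n=\epsilon\sum_{k\geq1}\beta(k\epsilon)m_{n-k}(x_n)$. It discretizes $q(t,0)=\int\beta q\,da$ and not \eqref{bc1}: for $q_0=0$ it leaves all cohorts empty, whereas \eqref{bc1} gives $q(0^+,0)=c$. Formula \eqref{rule} corrects this. Our proof uses neither the value of $c$ nor the sign of $\beta$. Hence, with $(0,-\beta)$ in place of $(c,\beta)$, it also covers the printed rule together with the boundary condition which that rule approximates.

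\subsection{Stability of the posterior distribution under the cohort approximation}

The distances used below are recalled in \ref{app:def}.

\begin{tw}\label{tw1}
Consider \eqref{pde} with boundary condition \eqref{bc0} or \eqref{bc1}, in the setting of Section \ref{sec:model}. Let $H$ be compact and let $\Psi_1,\dots,\Psi_J\in W^{1,\infty}$ be compactly supported probability densities on $\mathbb R^+\times\mathbb R^+$. Assume that
\begin{itemize}
\item $\sup_{\theta\in H}\sup_K\lambda_\theta<\infty$ for every compact $K\subset[0,\infty)^2$;
\item $\inf_{\theta\in H}\inf_K\lambda_\theta>0$ for every compact $K\subset(0,\infty)^2$;
\item the functions $\lambda_\theta$ are Lipschitz with a common constant $\Lambda$.
\end{itemize}
Then, as $\epsilon\to0$,
\[
\frac{W_1\big(\pi(\cdot|Y),\hat\pi^\epsilon(\cdot|Y)\big)}{\operatorname{diam}H}
\le\|\pi(\cdot|Y)-\hat\pi^\epsilon(\cdot|Y)\|_{TV}=O(\epsilon)\,.
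\]
\end{tw}

\noindent{\it Remark:}
Compactness of the supports and uniformity of $\Lambda$ are tacit in the statement in \cite{GMR}. The proof there uses both, through the factor $\operatorname{diam}(\operatorname{supp}\Psi_j)$ and through constants independent of $\theta$. The examples in \ref{app:ass} show that the theorem is false if either is omitted.

\begin{proof}
Fix $T$ such that all $\Psi_j$ vanish outside $[0,T]^2$. We drop the index $\theta$, and $C$ denotes constants independent of $\theta$ and $\epsilon$.

Let $B(b)=q(b,0)$ be the susceptible fraction among those born at time $b$. Under \eqref{bc1} we put $B(b)=q_0(-b)$ for $b\le0$, and $\lambda=0$ at negative times. Under \eqref{bc0} the intervals $I_i$ with $x_i<-T-1$ affect neither $p_j$ nor $\hat p^{\,\epsilon}_j$, so we discard them, putting $B=0$ and $w_i=0$ there. In both cases
\begin{equation}\label{mass}
0\le B\le1\,,\qquad\int_{-\infty}^{T+1}B(b)\,db\le C\,.
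\end{equation}
Integration along characteristics gives, for $t\geq 0$ and $b,x_i<t$,
\[
q(t,t-b)=B(b)\,S(t,b)\,,\qquad m_i(t)=w_i\,S(t,x_i)\,,
\]
where $S(t,b)=\exp\big(-\int_b^t\lambda(s,s-b)\,ds\big)$. For $b\ge t$ we read $S(t,b)$, and any product containing it, as $0$. The errors in the starting masses are
\[
r_i=\int_{I_i}B(b)\,db-w_i\,,\qquad R(t)=\sum_{x_i<t}|r_i|\,,
\]
and the error seen by a test function $\phi$ at time $t$ is
\[
E_t(\phi)=\int_0^\infty\phi(a)\,q(t,a)\,da-\sum_{x_i<t}\phi(t-x_i)\,m_i(t)\,.
\]

{\it Step 1: the Riemann sum.} We claim that
\begin{equation}\label{key}
|E_t(\phi)|\le\|\phi\|_{W^{1,\infty}}\big(C\epsilon+R(t)\big)\qquad\text{for }0\le t\le T\,.
\end{equation}
Let $\|\phi\|_{W^{1,\infty}}=1$ and $g(b)=\phi(t-b)S(t,b)$. Then $|g|\le1$ and
\[
E_t(\phi)=\sum_i\int_{I_i}\big[g(b)-g(x_i)\big]B(b)\,db+\sum_i g(x_i)\,r_i\,.
\]
The second sum is at most $R(t)$ in absolute value. In the first, the intervals to the right of $t$ contribute nothing, and the one containing $t$ contributes at most $2\epsilon$. For $b<b'$ in an interval to the left of $t$, the exponents of $S(t,b)$ and $S(t,b')$ differ by at most
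\begin{equation}\label{shift}
\int_b^{b'}\lambda(s,s-b)\,ds+\int_{b'}^t\big|\lambda(s,s-b)-\lambda(s,s-b')\big|\,ds\le C\epsilon\,.
\end{equation}
Indeed, only times $s\in[-T-2,T]$ contribute, the first integrand is bounded because $s-b\le1$, and the second is at most $\Lambda\epsilon$. So $|g(b)-g(x_i)|\le C\epsilon$ on these intervals, and \eqref{mass} gives \eqref{key}.

{\it Step 2: testing with $\beta$.} We claim that $R(T)\le C\epsilon$. Under \eqref{bc0} all $r_i$ vanish. Under \eqref{bc1} we have $R(x_1)=|r_0|\le\epsilon$, and the boundary condition reads
\begin{equation}\label{renewal}
B(t)=c-\int_{\mathbb R}\beta(t-b)\,S(t,b)\,B(b)\,db\,,\qquad t>0\,.
\end{equation}
As a function of $t$, $S(t,b)$ jumps from $0$ to $1$ and is nonincreasing afterwards. Since $\beta$ is bounded and Lipschitz, $\beta(t-b)S(t,b)$ has variation at most $C$ in $t\in(0,T+1]$, for every $b$. By \eqref{renewal} and \eqref{mass}, so has $B$. Thus the variations $v_n$ of $B$ on the intervals $I_n$ with $0<x_n\le T$ satisfy $\sum v_n\le C$.

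Subtracting \eqref{bc1} from \eqref{rule} gives $w_n-\epsilon B(x_n)=\epsilon E_{x_n}(\beta)$. Therefore $|r_n|\le\epsilon v_n+\epsilon|E_{x_n}(\beta)|$, and by \eqref{key}
\[
R(x_{n+1})=R(x_n)+|r_n|\le(1+C\epsilon)R(x_n)+\epsilon v_n+C\epsilon^2\,.
\]
Iterating at most $T/\epsilon$ times, we get $R(T)\le e^{CT}\big(1+\sum v_n+CT\big)\epsilon$, as claimed.

{\it Step 3: testing with $\Psi_j$.} By Steps 1 and 2,
\begin{equation}\label{perr}
|p_j-\hat p^{\,\epsilon}_j|=\Big|\int_0^TE_t\big(\Psi_j(t,\cdot)\big)\,dt\Big|\le C\epsilon\,.
\end{equation}
The likelihood is a fixed polynomial in $(p_1,\dots,p_J)\in[0,1]^J$. Hence $|L-\hat L|\le C\epsilon$ on $H$ and $|Z-\hat Z|\le C\epsilon$. For small $\epsilon$ we have $\hat Z\ge Z/2$, and
\[
\|\hat\pi^\epsilon-\pi\|_{TV}=\frac1{\hat Z}\int_H\big|(\hat L-L)f+(Z-\hat Z)\pi\big|\,d\theta\le\frac{4C\epsilon}{Z}\,.
\]
Finally, $\pi-\hat\pi^\epsilon$ has total mass $0$, and a $1$-Lipschitz function on $H$ differs from a constant by at most $\operatorname{diam}H$. This gives the inequality for $W_1$.
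\end{proof}

\noindent{\it Remark:}
The details of the scheme under \eqref{bc1} matter little. Step 2 is unchanged if $c$ in \eqref{rule} is replaced by a quadrature with error $O(\epsilon)$, or if the initial masses satisfy only $\sum_{i\le0}|r_i|=O(\epsilon)$.

\section{Application to the varicella model}\label{sec:var}

The Polish varicella data are fitted in \cite{GMR} with boundary condition \eqref{bc0} and
\[
\lambda_\theta(t,a)=\big(\sin(\gamma_1t+\gamma_2)+1+\gamma_3\big)\sum_{k=1}^4\alpha_k\mathbf 1(a\in A_k)\,,
\]
where the $A_k$ are age groups and $\alpha_k,\gamma_3\geq0$. This function jumps in age, so Theorem \ref{tw1} does not apply as stated. However, the proof used the regularity of $\lambda_\theta$ only to compare the two exponents in \eqref{shift}. Under \eqref{bc0} we can also write
\[
-\log S(t,b)=\int_0^{t-b}\lambda_\theta(b+a,a)\,da\,.
\]
If $\lambda_\theta$ is bounded and Lipschitz in time alone, uniformly in $\theta$, this changes by at most $C\epsilon$ when $b$ moves within one of the retained intervals $I_i$. So the conclusion of Theorem \ref{tw1} holds for the varicella model with any compactly supported prior for which $Z>0$.

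\section{Concluding remarks}

First-order stability of the posterior follows, for both boundary conditions, from one estimate for a Riemann sum. The proof needs no semiflow, no positivity of the scheme, no a priori bound on the newborn cohorts and no smoothness of $q_0$. It does use that the equation is linear and that the exact and the approximate solutions share their characteristics. When the speed of transport depends on the population, the general theory of \cite{CCGU,GJMU} remains the appropriate tool.

\appendix

\section{Definitions}\label{app:def}

We write $\|\phi\|_{W^{1,\infty}}=\|\phi\|_\infty+\operatorname{Lip}(\phi)$. For integrable functions $\mu,\nu$ on $H$, each of total mass one,
\[
\|\mu-\nu\|_{TV}=\int_H|\mu-\nu|\,d\theta\,,\qquad
W_1(\mu,\nu)=\sup_{\operatorname{Lip}(\phi)\le1}\int_H\phi\,(\mu-\nu)\,d\theta\,.
\]
The second formula is the Kantorovich--Rubinstein form of the Wasserstein distance. Both formulas make sense for signed densities, which is why the proof of Theorem \ref{tw1} did not need $\hat L\ge0$.

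\section{The role of the assumptions}\label{app:ass}

\noindent{\it The posteriors are well defined.}
Let $H$, $\Psi_j$ and $\lambda_\theta$ be as in Theorem \ref{tw1}. Consider \eqref{bc0}, or \eqref{bc1} with $\beta\ge0$, $0<c\le1$ and $0<q_0\le1$. In the second case \eqref{renewal} is a linear Volterra equation with a bounded kernel, so its Picard iterates converge to the unique locally bounded solution. The iteration preserves $0\le B\le1$. Hence $0\le q_\theta\le1$ in both cases.

Let $S_-$ and $S_+$ be the functions $S$ built from the Lipschitz rates $\sup_\theta\lambda_\theta$ and $\inf_\theta\lambda_\theta$. The hypotheses give $0<S_-\le S\le S_+<1$ for $t>\max(b,0)$. Under \eqref{bc1} it follows that
\[
B(t)\ge\int_0^\infty\beta(a)\,[1-S_+(t,t-a)]\,da>0\qquad\text{for }t>0\,.
\]
So in both cases, for $t,a>0$, the solution $q_\theta(t,a)$ lies between two functions which are independent of $\theta$ and take values in $(0,1)$. Consequently $\delta\le p_{\theta,j}\le1-\delta$ for some $\delta>0$, and $Z>0$. By \eqref{perr}, also $0<\hat p^{\,\epsilon}_{\theta,j}<1$ for small $\epsilon$, so $\hat\pi^\epsilon$ is a probability density. This is the only use of the lower bound on $\lambda_\theta$.

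\medskip
In the two examples below we take \eqref{bc0}, $H=[1,2]$, $f=1$, $J=N_1=1$ and $\epsilon=2^{-n}$. We put $v(a)=\max(0,1-|a-1|)$.

\medskip
\noindent{\it Compact support cannot be omitted.}
For each $\ell\ge1$ take $3^\ell$ symmetric tent functions of height $2^{-\ell}$ with bases $[k,k+2^{1-\ell}]$, using a different integer $k\ge0$ for every tent. Let $u$ be one third of the sum of all the tents. It is bounded and Lipschitz, and $\int u=\frac13\sum_{\ell\ge1}(3/4)^\ell=1$. The Riemann sum on the grid $(x_i)$ is exact for the tents with $\ell\le n$ and zero for the others. Therefore
\[
\sigma:=\epsilon\sum_iu(x_i)=1-(3/4)^n\,.
\]
Let $\Psi_1(t,a)=u(t-a)v(a)$, $\lambda_\theta\equiv\theta$ and $Y_1=0$. Then $p_\theta=\int v(a)e^{-\theta a}\,da$ and $\hat p^{\,\epsilon}_\theta=\sigma p_\theta$. With $\bar p=\int_Hp_\theta\,d\theta$ we find
\[
\hat\pi^\epsilon-\pi=\frac{1-\sigma p_\theta}{1-\sigma\bar p}-\frac{1-p_\theta}{1-\bar p}
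=\frac{(1-\sigma)(p_\theta-\bar p)}{(1-\sigma\bar p)(1-\bar p)}\,.
\]
The total variation distance is at least $(3/4)^n\int_H|p_\theta-\bar p|\,d\theta$, which is not $O(2^{-n})$.

\medskip
\noindent{\it A common Lipschitz constant cannot be omitted.}
Split $H$ into sets $H_\ell$ of measure $\frac13(3/4)^\ell$, $\ell\ge1$. For $\theta\in H_\ell$ let $\lambda_\theta(t,a)=1+\operatorname{dist}(2^\ell(t-a),\mathbb Z)$. Take $\Psi_1(t,a)=v(t-a)v(a)$ and $Y_1=1$. The function
\[
h(x)=\int_0^2v(a)\,e^{-a(1+\operatorname{dist}(x,\mathbb Z))}\,da
\]
is continuous and $1$-periodic, with mean $\bar h<h(0)$. Since the integer translates of $v$ add up to $1$, for $\theta\in H_\ell$ we have
\[
p_\theta=\int v(b)\,h(2^\ell b)\,db=\bar h\,,\qquad
\hat p^{\,\epsilon}_\theta=\epsilon\sum_iv(x_i)\,h(2^\ell x_i)\,.
\]
Thus $\pi=1$, and $\hat Z\to\bar h$ by dominated convergence. On $\bigcup_{\ell\ge n}H_\ell$, which has measure $(3/4)^{n-1}$, we have $\hat\pi^\epsilon=h(0)/\hat Z$, and this tends to $h(0)/\bar h>1$. Again the total variation distance is not $O(2^{-n})$.

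\end{document}
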